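# Analytic Conservation Laws: Addition Laws and the Size of the Achievable Region

Claude

*Autonomous unpublished manuscript*

**Abstract—We consider multiclass systems whose achievable region is the base polytope of a set function $g(\sum_{i\in S}v_i)$, where $g$ is real analytic and $v_i$ describes the traffic of class $i$. We determine when the region has an exact linear or semidefinite representation, with real coefficients, of size polynomial in the number of classes. For scalar $v_i$ and convex $g$ there are three cases. If $g$ has a rational addition law, every instance has a small linear representation. If it has an algebraic addition law but no rational one, every instance has a small second-order cone representation, while almost every instance needs exponentially many linear inequalities. Otherwise, almost every instance needs an exponentially large semidefinite program. The classification extends to vectors $v_i$ of fixed dimension when all second partial derivatives of $g$ are positive; the upper bounds then exclude an exponentially small fraction of instances. With preemption and a common service rate, the three cases occur for the M/M/m queue, the GI/M/1 queue with non-Poisson phase-type arrivals, and the D/M/1 queue.**

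## I. Introduction

Consider a service system shared by $n$ customer classes and obeying conservation laws. The congestion of a set of classes is then smallest when that set has priority, and the achievable region is a polytope with one inequality for each set [3], [7], [17]. Bertsimas, Paschalidis, and Tsitsiklis [4] showed that for average cost branching bandits, and hence for Klimov's problem, this polytope is the projection of a polyhedron with only $O(n^2)$ variables and constraints. Problems with side constraints thereby become small linear programs. They closed by asking whether every extended polymatroid has a representation of polynomial size.

For arbitrary polymatroids the answer is no. Rothvoß [16] proved this by counting matroids, and Pelleriti and Pokutta [14] recently gave explicit matroids that need nearly exponential linear and semidefinite programs. These examples leave open which conservation laws have small representations, and why. The positive results that we know rely on special structure. Besides [4], they include Goemans's representation of the permutahedron [10] and the representation of Border's polytope by Alaei *et al.* [1].

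In many systems, the least congestion of a set $S$ depends on $S$ only through its total traffic, and so has the form $g(\sum_{i\in S}v_i)$. We answer the question for such systems when $g$ is analytic. The deciding property is whether the value of $g$ at a sum can be recovered, rationally or algebraically, from its values at shorter sums.

Our contributions are the following.

1) For convex analytic $g$ of one variable, rational addition laws characterize linear representations of polynomial size, and algebraic addition laws characterize semidefinite ones. In the second case, second-order cones suffice. The upper bounds hold for every instance, and the lower bounds are exponential for almost every instance.
2) The same classification holds for any fixed number of traffic parameters per class, provided that all second partial derivatives of $g$ are positive. Here the upper bounds exclude a small set of instances.
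3) We classify several standard preemptive queues with class-independent rates. For example, among GI/M/1 queues with phase-type arrivals, only the Poisson queue has small linear representations, but all have small second-order cone representations.

The lower bounds use two known tools: transcendence degree, as in [8], and the counting of independent monomials, as in [2], [18]. The main work is in the upper bounds. We split $g$ into a polynomial and a very small remainder. The slack matrix of the polynomial has a factorization with a surplus, and the addition law lets that surplus absorb the remainder exactly. The idea that a small perturbation computed by a short formula can be absorbed by a distance matrix is due to Hrubeš [12]; see also [5], where a large Minkowski summand plays a related role. In our setting the function is prescribed, so both the smallness and the surplus have to be produced from $g$ itself.

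The paper is organized as follows. Section II states the main theorem, and Section III proves the lower bounds. Section IV expresses slacks through priority inversions. Section V treats the remainder, and Section VI completes the upper bounds. Section VII applies the theorem to queues, and Section VIII concludes.

## II. Problem Formulation

Fix $d\ge1$, let $|x|$ be the $\ell_1$ norm, and let $K=\{x\in\mathbb R^d_+:|x|\le1\}$. Let $g$ be real analytic on an open convex neighborhood of $K$, with $g(0)=0$. An *instance* is a list $v=(v_1,\dots,v_n)$ of positive vectors whose sum lies in $K$. We write $[n]=\{1,\dots,n\}$, $v(S)=\sum_{i\in S}v_i$, and $w_i=|v_i|$. The *achievable region* is

$$X(v)=\{x\in\mathbb R^n:\ x(S)\ge g(v(S))\ \text{ for all } S\subseteq[n],\ \ x([n])=g(v([n]))\}.$$

*Assumption A:* One of the following holds.

a) $d=1$ and $g$ is convex on $[0,1]$.
b) All second partial derivatives of $g$ are positive on $K$.

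In either case $g(v(S))$ is supermodular. By [6], each inequality is attained, and $X(v)$ is the convex hull of its priority vectors. For an ordering $\pi$ of the classes, the priority vector has $i$th component $g(v(T\cup i))-g(v(T))$, where $T$ is the set of predecessors of $i$.

A *representation of size $r$* expresses $X(v)$ as a linear image of an affine section of a cone. It is *linear* if the cone is $\mathbb R^r_+$. It is a *second-order cone* representation if the cone is a product of $r$ cones of $2\times2$ positive semidefinite matrices. It is *semidefinite* if the cone consists of the $r\times r$ positive semidefinite matrices. Coefficients are arbitrary real numbers.

*Definition 2.1:* An *algebraic addition law* for $g$ is an identity

$$P\big(y,\ g(x_1+\dots+x_k)\big)=0,\qquad y=\big(g(x(A)+u(U))\big)_{A\subsetneq[k],\ U\subseteq[l]},\tag{1}$$

in variables $x_1,\dots,x_k,u_1,\dots,u_l\in\mathbb R^d$. Here $k\ge2$, $l\ge0$, and $P(y,z)$ is a real polynomial for which

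$$b(x,u)=\partial_zP\big(y,\ g(x_1+\dots+x_k)\big)$$

is not identically zero. The law is *rational* if $P$ has degree one in $z$.

For example, $e^t-1$ has a rational law with $k=2$, and $e^{t^2}-1$ has one with $k=3$. The shifts $u$ take the place of the derivatives that appear in classical addition theorems.

Throughout, $C$ denotes a constant that depends only on $g$ and a fixed law, and that may change from line to line.

*Theorem 2.2:* Let Assumption A hold, and let $n\ge C$.

a) If $g$ has a rational addition law, $X(v)$ has a small linear representation.
b) If $g$ has an algebraic addition law, $X(v)$ has a small second-order cone representation.
c) If $g$ has no rational addition law, then for almost every $v$ all linear representations have size at least $2^{n/2}/(C\sqrt n)$.
d) If $g$ has no algebraic addition law, then for almost every $v$ all semidefinite representations have size at least $2^{n/4}/C$.

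Under A-a), "small" means size at most $n^C$ for every instance. Under A-b), it means size at most $(n+\log(1/\xi))^C$ outside a set of instances of relative Lebesgue measure $\xi$, for every $\xi\in(0,1)$.

For a set function $F$, let $\Delta_iF$ be the increment of $F$ when a prefix of $\pi$ acquires class $i$. Define the *slack matrix*

$$L_F(S,\pi)=\sum_{i\in S}\Delta_iF-F(S)+F(\emptyset).$$

It is linear in $F$. For a function $f$ on $K$, we write $L_f$ for the slack matrix of $f(v(\cdot))$.

A matrix has *linear size* at most $r$ if it is a sum of $r$ nonnegative matrices of rank at most one. It has *conic size* at most $r$ if it is a sum of $r$ matrices of the form $\operatorname{tr}(Y(\text{row})Y'(\text{column}))$, with $Y,Y'$ positive semidefinite of order two. Both sizes are subadditive. Neither increases when rows or columns are deleted, repeated, or multiplied by nonnegative numbers.

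By the factorization theorem [11], [21], a bound on the linear or conic size of $L_g$ gives a linear or second-order cone representation of that size, up to an additive constant. From Section IV on, "size" means linear size if the law is rational, and conic size otherwise.

*Lemma 2.3:* Consider a matrix, or a continuous kernel on compact sets, of rank at most $q$.

a) If its entries lie in $[-1,1]$, it is a sum of $q$ products $\alpha(\text{row})\beta(\text{column})$ with $|\alpha|,|\beta|\le1$.
b) If its entries are within $\gamma/(q+1)$ of some $\gamma>0$, its linear size is at most $2q+2$.

*Proof:* For a), choose a square submatrix, of order equal to the rank, with largest absolute determinant. By Cramer's rule, every column is a combination of the chosen columns with coefficients in $[-1,1]$. For b), subtract $\gamma$, apply a), and use $2(1+\alpha\beta)=(1+\alpha)(1+\beta)+(1-\alpha)(1-\beta)$. ■

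## III. Lower Bounds

List the $N=2^n-1$ nonempty sets in order of nondecreasing cardinality, and let $y_1,\dots,y_N$ be the corresponding values $g(v(S))$. Call $v$ *generic* if every polynomial relation over $\mathbb Q$ among these values holds for all instances. There are countably many polynomials, and a nonzero analytic function vanishes on a null set. Hence almost every instance is generic.

*Lemma 3.1:* Let $v$ be generic. If some $y_j$ is algebraic over $\mathbb Q(y_1,\dots,y_{j-1})$, then $g$ has an algebraic addition law. If $y_j$ belongs to that field, $g$ has a rational one.

*Proof:* Clear denominators in the minimal polynomial of $y_j$. The resulting polynomial vanishes at $v$, and hence identically, while its derivative in $y_j$ does not vanish at $v$. Let $S$ be the $j$th set. Name the vectors indexed by $S$ as $x_1,\dots,x_k$, and the others as $u_1,\dots,u_l$. No earlier set contains $S$, so the relation has the form (1). If $k=1$, substitute $x_1+x_2$ for $x_1$. ■

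*Lemma 3.2:* Suppose that each $y_j$ is a quotient of polynomials over $\mathbb Q$, of degree at most $D$, evaluated at a common point of $\mathbb R^M$. If $y_j\notin\mathbb Q(y_1,\dots,y_{j-1})$ for every $j$, then $2^N\le(ND+1)^M$.

*Proof:* By induction on $j$, the $2^N$ squarefree monomials in the $y_j$ are linearly independent over $\mathbb Q$. Multiply them by the product of the $N$ denominators. They become values of polynomials of degree at most $ND$ in $M$ variables, and these span a space of dimension at most $(ND+1)^M$. ■

*Proof of Theorem 2.2 c), d):* Let $v$ be generic. After redundant equations are removed, a linear representation of size $r$ has at most $r(r+n+1)$ coefficients. Each value $g(v(S))=\min_{x\in X(v)}x(S)$ is attained at a basic solution. It is therefore a quotient of integer polynomials of degree at most $r+1$ in those coefficients. If there is no rational law and $r\le2^n$, Lemmas 3.1 and 3.2 give

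$$2^n-1\le r(r+n+1)(2n+1).$$

This proves c).

A semidefinite representation of size $r$ has $O(r^4+nr^2)$ coefficients. Each $y_j$ is first-order definable from them over the reals. By quantifier elimination, it is algebraic over the field that they generate. If there is no algebraic law, Lemma 3.1 makes the $y_j$ algebraically independent. There must then be at least $N$ coefficients, which proves d). ■

The same lemmas supply examples.

*Corollary 3.3:* Every algebraic $g$ has an algebraic addition law. Every rational $g$ has a rational addition law. For $d=1$, so does every rational function of $t$ and $e^{\lambda t}$, and so does $e^{t^j}-1$ for each positive integer $j$.

*Proof:* In the first case, the values have transcendence degree $O(n)$ for almost every $v$. In the other cases, they are quotients of polynomials of degree $n^{O(1)}$ in $n^{O(1)}$ numbers. These are the coefficients of $g$, the coordinates of $v$, and either the $e^{\lambda v_i}$ or the exponentials of the monomials of degree $j$ in $v$. For large $n$, the inequality of Lemma 3.2 fails, and Lemma 3.1 applies. ■

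## IV. Slacks and Priority Inversions

Call $(j,i)$ an *inversion* of $(S,\pi)$ if $j\notin S$, $i\in S$, and $j$ precedes $i$. Let

$$I(S,\pi)=\sum_{\text{inversions }(j,i)}w_jw_i .$$

Write $\sigma_i$ for the indicator of $i\in S$. We call a matrix *quadratic* if it is a sum of terms, each the product of a nonnegative function of the column and at most two factors $\sigma_i$ or $1-\sigma_i$. Quadratic matrices, including $I$, have linear size $O(n^2)$.

*Lemma 4.1:* Fix $S$, put $s=v(S)$, and let $f(t)=G(t)\cdot(t-s)$ for some $G:K\to\mathbb R^d$. Then

$$L_f(S,\pi)=\sum_{\text{inversions }(j,i)}\big(v_j\cdot\Delta_iG+v_i\cdot\Delta_jG\big).\tag{2}$$

*Proof:* We have $f(v(T))=E(T)-E'(T)$, where

$$E(T)=G(v(T))\cdot v(T\setminus S),\qquad E'(T)=G(v(T))\cdot v(S\setminus T).$$

The increments of $E'$ along $\pi$ add up to $f(0)$, and $f(s)=0$. Hence $L_f=\sum_{i\in S}\Delta_iE+\sum_{j\notin S}\Delta_jE'$. Adding $i\in S$ to $T$ leaves $T\setminus S$ unchanged, and adding $j\notin S$ leaves $S\setminus T$ unchanged. This gives (2). ■

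*Lemma 4.2:* Under A-b), there is $\gamma>0$ with the following property. If $p$ is a polynomial of degree at most $D$, with $D\geq2$ and $\|g-p\|_{C^2(K)}\le1/(CD^d)$, then $L_p-\gamma I$ has linear size at most $n^2D^C$. If in addition $d=1$ and $g$ is rational, then $L_g$ has linear size $O(n^2)$.

*Proof:* Apply (2) with $G(t)=\int_0^1\nabla p(s+\theta(t-s))\,d\theta$, so that $f=p-p(s)$. The Jacobian of $G$ is

$$\kappa(s,t)=\int_0^1\theta\,\nabla^2p(s+\theta(t-s))\,d\theta .$$

Each entry of $\kappa$ is a kernel of rank $O(D^d)$. It is within $1/(CD^d)$ of the corresponding kernel for $g$, which is Lipschitz and at least $2\gamma$ for a suitable $\gamma$. Cut $K$ into cells of diameter $1/(CD^d)$, and apply Lemma 2.3 b) to each pair of cells. This shows that each entry of $\kappa$, reduced by $\gamma/2$, has linear size at most $D^C$.

Now $\Delta_iG$ is the average of $\kappa(s,t)v_i$ over a segment of values of $t$ determined by $\pi$. Averaging columns does not increase size, so (2) proves the first claim.

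For the second claim, use $g$ itself. Then $G$ is the divided difference $g[s,t]=(g(t)-g(s))/(t-s)$. For rational $g$, this kernel and its derivative in $t$ have finite rank, so finitely many cells suffice. ■

The last statement extends the quadratic size of [4] to every rational conservation law with $g''>0$. For other functions we need a way to absorb a remainder.

Let $H(S,T)=w(S\setminus T)+w(T\setminus S)$. This matrix has linear size at most $2n$. For a set function $F$, put

$$F^+(S)=F(S\cup m),\qquad F^-(S)=F(S\setminus m),\qquad \nabla_mF=(F^+-F^-)/w_m .$$

*Definition 4.3:* Let $r\ge2n$.

a) A matrix $E(S,T)$ is *$(r,M)$-dominated* if both $MH+E$ and $MH-E$ have size at most $r$.
b) A set function $F$ is *$(r,M)$-simple* if $|F|\le M$ and the matrix $F(T)-F(S)$ is $(r,M)$-dominated.
c) It is *$(r,M)$-tame* if $F,\nabla_1F,\dots,\nabla_nF$ are all $(r,M)$-simple.

Increasing $M$ costs at most $2n$ in size. We absorb this cost in constant factors.

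*Lemma 4.4:* If $F$ is $(r,M)$-tame, then $5nMI+L_F$ has size $O(n^2(r+n^2))$.

*Proof:* Number the classes so that $w_1\ge\dots\ge w_n$. Let $L^m$ be the slack matrix obtained by restricting $F$, $S$, and $\pi$ to $[m]$. Thus $L^0=0$ and $L^n=L_F$.

Fix $m$, and partition the rows according to $\sigma_m$ and the cardinality of $S'=S\cap[m-1]$. In the restriction of $\pi$ to $[m-1]$, let $T$ be the prefix of cardinality $|S'|$. Let $T'$ be the set of predecessors of $m$ in $[m-1]$. Within one group of rows, $T$ and $T'$ depend only on $\pi$.

Let $f=w_m\nabla_mF$, and let $\beta_i$ be its increments along the restricted ordering. Domination implies $|\beta_i|\le Mw_mw_i$. If $m\notin S$, then

$$L^m-L^{m-1}=\beta(S'\setminus T').$$

If $m\in S$, we must add $f(T')-f(S')$. Since $f(T')=f(T)+\beta(T')-\beta(T)$, we obtain

$$L^m-L^{m-1}=\beta(T'\setminus S')+\big[\beta(S'\setminus T)-\beta(T\setminus S')+f(T)-f(S')\big].$$

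In both cases the first term is a sum over inversions involving $m$. Adding $MI$ makes it quadratic. Adding $2Mw_mH(S',T)$ to the bracket gives a matrix of size at most $r+2n$.

It remains to pay for $w_mH(S',T)$. Let $\tau$ be the indicator of $T$, and let all indices range over $[m-1]$. Because $|S'\setminus T|=|T\setminus S'|$,

$$\sigma_i(1-\tau_i)=\sum_j\sigma_i(1-\tau_i)(1-\sigma_j)\tau_j-\sum_{j\ne i}\sigma_i\sigma_j(1-\tau_i)(1-\tau_j).$$

Every nonzero term in the first sum is an inversion, and $w_mw_i\le w_jw_i$. Hence $I-w_mw(S'\setminus T)$ is quadratic. Symmetrically, so is $I-w_mw(T\setminus S')$.

Thus $5MI+L^m-L^{m-1}$ has size $O(r+n^2)$ on each group of rows. Sum over the at most $2n$ groups and over $m$. ■

## V. Addition Laws Give Tame Remainders

### A. Operations that preserve tameness

If $|\alpha(S)|\le1$, then

$$MH+\alpha E=\tfrac{1+\alpha}2(MH+E)+\tfrac{1-\alpha}2(MH-E).$$

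The same identity holds for column multipliers. Together with Lemma 2.3 a), it gives the following rule.

(R) If $E$ is $(r,M)$-dominated and $W$ has rank at most $q$, with $|W|\le\mu$, then their entrywise product is $(4qr,q\mu M)$-dominated.

*Lemma 5.1:*

a) If $F$ is $(r,M)$-simple, then $F^+$ and $F^-$ are $(r+2,M)$-simple.
b) If $F$ and $F'$ are $(r,M)$- and $(r,M')$-simple, then $F+F'$ is $(Cr,M+M')$-simple and $FF'$ is $(Cr,CMM')$-simple. The same holds with "tame" in place of "simple."
c) If no sum $w(S)$ lies in $(\alpha-\nu,\alpha+\nu)$, where $0<\nu\le1$, then the indicator of $w(S)>\alpha$ is $(Cn,C/\nu^2)$-tame.

*Proof:* For a), repeat rows and columns, and then restore the two terms of $H$ that belong to class $m$.

For b), use (R) and the identities

$$(FF')(T)-(FF')(S)=F(S)\big(F'(T)-F'(S)\big)+F'(T)\big(F(T)-F(S)\big),$$
$$\nabla_m(FF')=F^+\nabla_mF'+F'^-\nabla_mF .$$

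For c), split rows and columns at $\alpha$. On the block where $w(S)<\alpha<w(T)$,

$$H-\nu=2w(S\setminus T)+(w(T)-\alpha)+(\alpha-\nu-w(S)),$$

and all three terms are nonnegative. The opposite block is symmetric. So the indicator is $(Cn,1/\nu)$-simple. Its $\nabla_m$ vanishes if $w_m<\nu$, and otherwise a) and b) apply. ■

*Lemma 5.2:* Let $x(S)=x^0+\sum_{i\in S}\eta_i$ lie in a space of bounded dimension, with $|\eta_i|\le\Lambda w_i$ and $\Lambda\ge1$. Let $V$ have $C^2$ norm at most $\mu$ on the convex hull of these points. Suppose that $V$ is a polynomial of degree $O(D)$, or that only a bounded number of the $\eta_i$ are nonzero. Then $V(x(S))$ is $(r_0,r_0\Lambda^2\mu)$-tame, where $r_0=(nD)^C$.

*Proof:* Each coordinate of $x(T)-x(S)$ is $(2n,\Lambda)$-dominated, as is seen class by class. The difference $V(x(T))-V(x(S))$ is the inner product of this vector with the average of $\nabla V$ over the segment between the two points. Each coordinate of that average is bounded by $\mu$ and has rank at most $(nD)^C$. Apply (R).

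For $\nabla_m$, apply the same argument to $(V(x+\eta_m)-V(x))/w_m$ at the points $x(S\setminus m)$. Its $C^1$ norm on their convex hull is at most $C\Lambda\mu$. ■

The next lemma is the only place where second-order cones enter.

*Lemma 5.3:* For each $q$ there is $C$ with the following property. Let $\Lambda\ge2$ and $M\le\Lambda^{-C}$. Suppose that set functions satisfy

$$\sum_{j=0}^qc_je^j=0,\qquad |e|\le M,\qquad |c_1|\ge1/\Lambda .$$

Suppose also that $c_0$ is $(r,M)$-tame and that $c_1,\dots,c_q$ are $(r,\Lambda)$-tame. Then $e$ is $(Cr,\Lambda^CM)$-tame. This holds for conic size, and also for linear size when $q=1$.

*Proof:* We first show that $e$ is simple, using only that the $c_j$ are simple. Put $\delta=e(T)-e(S)$. The matrix

$$\sum_jc_j(S)e(T)^j=\sum_j\big(c_j(S)-c_j(T)\big)e(T)^j$$

is $(Cr,C\Lambda M)$-dominated, by (R). Divide row $S$ by $\sum_jjc_j(S)e(S)^{j-1}$, whose modulus is at least $1/(2\Lambda)$. Taylor expansion at $e(S)$ shows that the result is

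$$Q=\delta+\delta^2W,$$

where $W$ has rank at most $q$ and $|W|\le C\Lambda^2$. The matrix $Q$ is $(Cr,C\Lambda^2M)$-dominated. If $q=1$, then $W=0$ and the claim follows.

Otherwise, take $\lambda$ to be a sufficiently large constant multiple of $\Lambda^2$. Since $M$ is small, $\lambda|\delta|\le1$. For either choice of sign,

$$M'H\mp\delta=\big[M'H-(\lambda\delta\pm1)Q\big]+\delta^2\big[\lambda+(\lambda\delta\pm1)W\big].\tag{3}$$

By (R), the first bracket has size at most $Cr$ for some $M'\le C\Lambda^2M$. The second bracket has bounded rank and is close to the constant $\lambda$. By Lemma 2.3 b), it has bounded linear size. Finally, $\delta^2$ is the square of the inner product of $(1,e(S))$ and $(e(T),-1)$, so it has conic size at most one. Thus $e$ is $(Cr,C\Lambda^2M)$-simple.

Next, subtract the equations at $S\cup m$ and $S\setminus m$, and divide by $w_m$:

$$\sum_j(\nabla_mc_j)(e^-)^j+(\nabla_me)\sum_{j\ge1}c_j^+\sum_{i<j}(e^+)^i(e^-)^{j-1-i}=0 .$$

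This equation is linear in $\nabla_me$. Its constant term is $(Cr,C\Lambda^3M)$-simple. Its coefficient is $(Cr,C\Lambda)$-simple and has modulus at least $1/(2\Lambda)$. In particular, $|\nabla_me|\le C\Lambda^4M$. The case $q=1$ of the first part completes the proof. ■

### B. The recursion

Fix a law (1). Choose $\epsilon>0$ so that $g$ is analytic near the closed $\epsilon$-neighborhood $K^\epsilon$ of $K$. By analyticity, the law holds whenever all its arguments lie in $K^\epsilon$. Let $\mathcal A$ be a sufficiently small fixed cube, centered at zero, in the space of parameters $a=(a_2,\dots,a_k,u)$. Put

$$b(s;a)=b(s-a_2-\dots-a_k,\ a_2,\dots,a_k,\ u).$$

We use a standard consequence of Weierstrass preparation. For some $\theta>0$, on the compact set where all the arguments lie in $K^\epsilon$,

$$\operatorname{vol}\{|b|\le\tau\}\le C\tau^\theta .\tag{4}$$

*Proposition 5.4:* Let $n\ge C$, $\Lambda\ge2^n$, and $2\le D\le\Lambda$. Let $\mathcal S$ be a family of sets, with indicator $\chi$. Suppose that:

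1) $\chi$ is $(n^2,\Lambda)$-tame.
2) The set of $a\in\mathcal A$ such that $|b(v(S);a)|\ge1/\Lambda$ for all $S\in\mathcal S$ has measure at least $1/\Lambda$.
3) There are vectors $c^*$ and $\eta_i$ with $|\eta_i|\le\Lambda w_i$ and $v(S)=c^*+\eta(S)$ for $S\in\mathcal S$. Both $Z=\sum_i[0,\eta_i]$ and $c^*+Z$ lie in $K^{\epsilon/2}$.
4) For each $c$ within $\epsilon/2$ of $0$ or $c^*$, there is a polynomial $p_c$ of degree at most $D$ with $\|g-p_c\|_{C^2(c+Z)}\le\Lambda^{-n}$.

Then $h(S)=\chi(S)\,(g-p_{c^*})(v(S))$ is $((nD)^C,\Lambda^{-n/2})$-tame.

*Proof:* We build a tree whose nodes are pairs $(B,c)$, with $B\subseteq[n]$. A node carries the remainder

$$e(S)=(g-p_c)\big(c+\eta(S\cap B)\big).$$

The root is $([n],c^*)$. To expand a node, choose a partition $B_1,\dots,B_k$ of $B$ and a parameter $a$. In (1), substitute

$$x_1=c-\sum_{j\ge2}a_j+\eta(S\cap B_1),\qquad x_j=a_j+\eta(S\cap B_j)\quad(j\ge2).$$

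Each argument $x(A)+u(U)$ then has the form $c'+\eta(S\cap B')$, where $B'=\bigcup_{j\in A}B_j$. If $B'$ is nonempty, $(B',c')$ is a child. Otherwise the argument is a constant.

At the root, take $B_1=[n]$ and draw $a$ uniformly from the set in 2). Any other node is a leaf if $|B|<2k$. If $|B|\ge2k$, use nearly equal blocks and draw $a$ independently and uniformly from $\mathcal A/n$. Each child of such a node has $|B'|\le(1-1/(2k))|B|$. The tree therefore has depth $O(\log n)$ and $n^{O(1)}$ nodes. Since $\mathcal A$ is small, every $c$ stays within $\epsilon/2$ of $0$ or $c^*$, and all arguments lie in $K^\epsilon$.

Each child's shift $c'$ contains some $a_j$ with coefficient $\pm1$, because $A$ is nonempty and proper. Hence, at an internal node other than the root and for fixed $S$, the vector $(x,u)$ has density at most $\Lambda^C$. Apply (4) with a sufficiently large power of $1/\Lambda$, and take a union bound over nodes and sets. We can then fix the parameters so that

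$$|b(x,u)|\ge\Lambda^{-C}\tag{5}$$

at all these nodes and for all $S$. At the root, (5) holds for $S\in\mathcal S$ by 2).

We now work upward. At a leaf, Lemma 5.2 shows that $e$ is $(r_0,\Lambda^{C-n})$-tame.

At an internal node, let $\hat y$ be obtained from $y$ by replacing $g$ with the children's polynomials; constant entries are kept exact. Let $\hat z=p_c(x_1+\dots+x_k)$, and let $e'$ be the vector of the children's remainders. The law becomes

$$0=P(\hat y+e',\hat z+e)=\sum_jc_je^j,\qquad c_j=\tfrac1{j!}\,\partial_z^jP(\hat y+e',\hat z).\tag{6}$$

Suppose that the children's remainders are $(r,M)$-tame, where $r\ge r_0$ and $\Lambda^{-n}\le M\le\Lambda^{-n/2}$. By Lemmas 5.1 and 5.2, every $c_j$ is $(Cr,\Lambda^C)$-tame. Also, $c_1$ differs from $b$ by at most $C\Lambda^{-n}$.

The coefficient $c_0$ is $P(\hat y,\hat z)$ plus a bounded number of terms, each containing a component of $e'$ as a factor. As a function of $x$, the term $P(\hat y,\hat z)$ is a polynomial of degree $O(D)$. By (1) and 4), its $C^2$ norm on the convex hull of the points $x(S)$ is at most $C\Lambda^{-n}$. Lemmas 5.1 and 5.2 therefore show that $c_0$ is $(Cr,\Lambda^CM)$-tame.

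At a node other than the root, (5) and Lemma 5.3 now show that $e$ is $(Cr,\Lambda^CM)$-tame. At the root, replace each $c_j$ by $\chi c_j$ and add $1-\chi$ to the linear coefficient. The new equation is satisfied by $h=\chi e$, and its linear coefficient has modulus at least $\Lambda^{-C}$ on every set. So the same bound holds for $h$.

After $O(\log n)$ levels, the size is at most $(nD)^C$ and the constant is at most $\Lambda^{C\log n-n}\le\Lambda^{-n/2}$. This also justifies the smallness assumed at each level. If the law is rational, (6) is linear, and all sizes are linear sizes. ■

## VI. Parsimonious Representations

We now prove Theorem 2.2 a) and b). By the Bernstein–Walsh–Siciak theorem [19] and Markov's inequality, for every $D$ there is a polynomial $p$ of degree at most $D$ with

$$p(0)=0,\qquad \|g-p\|_{C^2(K^\epsilon)}\le Ce^{-D/C}.\tag{7}$$

Below, $C_0$ and $C_1$ are sufficiently large fixed constants.

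### A. Several parameters per class

Assume A-b). Put $\Lambda=(2^{n^2}/\xi)^{C_1}$ and $D=\lceil C_1n\log\Lambda\rceil$. Let $\mathcal S$ consist of the nonempty sets, and take $c^*=0$, $\eta=v$, and $p_c=p$. Conditions 3) and 4) of Proposition 5.4 hold.

By Lemma 5.1 c), condition 1) holds if $\min_iw_i\ge\Lambda^{-1/3}$. This excludes instances of measure at most $n\Lambda^{-1/3}$.

By (4) and Fubini's theorem, the pairs $(v,a)$ with $|b(v(S);a)|<1/\Lambda$ for some nonempty $S$ have measure at most $C2^n\Lambda^{-\theta}$. So, outside a set of instances of measure $C2^n\Lambda^{-\theta}$, at least half of $\mathcal A$ satisfies condition 2). The set of all instances has volume $1/(dn)!$. The excluded fraction is therefore at most $\xi$.

For the remaining instances, $h(S)=(g-p)(v(S))$ is $((nD)^C,\Lambda^{-n/2})$-tame. Write

$$L_g=(L_p-\gamma I)+(\gamma I+L_h).$$

Lemma 4.2 bounds the size of the first term. Lemma 4.4 bounds that of the second, since $5n\Lambda^{-n/2}\le\gamma$. This proves the theorem under A-b). ■

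### B. One parameter per class: every instance

Assume A-a), so that $v=w$. We may assume that $g$ is not affine, since otherwise $X(v)$ is a point. A sum $w(S)$ can now be arbitrarily close to a zero of $g''$ or to a singularity of the law. We handle this by dividing the rows of $L_g$ into polynomially many windows.

The next lemma uses familiar determinant arguments. Part a) is a weak form of a lemma of Goemans (see [15]), and part b) is in the spirit of Frank and Tardos [9].

*Lemma 6.1:* Let $n$ be sufficiently large.

a) For any $c$, the nonzero numbers $|w(S)-c|$ meet $O(n^2\log n)$ dyadic intervals $[2^{-j},2^{1-j})$.
b) Let $J$ be an interval of length at most $5\ell$. There are $c^*$ and $\eta_i$ such that $w(S)=c^*+\eta(S)$ whenever $w(S)\in J$, and

$$|\eta_i|\le2^{n^2}w_i,\qquad \operatorname{dist}(c^*,J)+\sum_i|\eta_i|\le2^{n^2}\ell .$$

*Proof:* For a), consider the span of the vectors $(1,\sigma)$ belonging to sets with $|w(S)-c|\le\tau$. By Cramer's rule, any set whose vector lies in this span satisfies $|w(S)-c|\le(n+2)!\,\tau$. The dimension can increase only $n+1$ times. So the nonzero values are covered by $n+1$ intervals of the form $[\tau,(n+2)!\,\tau]$.

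For b), fix $\alpha\in J$, and put $\eta_i=w_i$ when $w_i\le\ell$. The remaining $\eta_i$ and $c^*-\alpha$ must solve a consistent linear system with coefficients in $\{0,1\}$. Its right-hand sides have modulus at most $(n+5)\ell$. A basic solution has entries of modulus at most $(n+1)!\,(n+5)\ell$, which suffices. ■

Let $\Gamma_i$ be the interval between the prefix sums of $\pi$ just before and just after class $i$. Let $\mathcal E$ be the finite set consisting of $0$, $1$, the zeros of $g''$ in $[0,1]$, and the points $s\in[0,1]$ at which $b(s;\cdot)$ vanishes identically.

*Step 1: Exceptional rows.* For a fixed value $s=w(S)\in\mathcal E$,

$$L_g(S,\pi)=\sum_{j\notin S}\int_{\Gamma_j\cap[0,s]}\big(g'(s)-g'(t)\big)dt+\sum_{i\in S}\int_{\Gamma_i\cap[s,1]}\big(g'(t)-g'(s)\big)dt .$$

The integrals are nonnegative functions of $\pi$. These rows therefore have total size $O(n)$.

*Step 2: Windows.* Put $D=n^4$. Group the other rows by the integer $j$ for which $\operatorname{dist}(w(S),\mathcal E)\in[2^{-j},2^{1-j})$. Subdivide each group by a grid of mesh $\ell=2^{-j}/(C_0D)$. By Lemma 6.1 a), there are $O(Dn^2\log n)$ resulting groups. It suffices to treat one of them, with $w(S)$ in a grid interval $J_0$.

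Let $J'$ be the concentric interval of length $5\ell$. Put

$$\Lambda=(2^{n^2}/\ell)^{C_1},\qquad \nu=2^{-n-2}\ell .$$

On $[0,1]$ we have $|g'''/g''|\le C/\operatorname{dist}(\cdot,\mathcal E)$, and $g''$ is bounded below by a constant times a power of that distance. Hence there is $\gamma\ge1/\Lambda$ with

$$|g''-\gamma|\le\gamma/(20D)\quad\text{on }J'.\tag{8}$$

There are only $2^n$ subset sums. We can therefore choose $J=[\alpha,\beta]$ with the following properties:

- $J$ contains $J_0$, and its endpoints are at distance at least $\ell$ from $J_0$.
- The intervals $(\alpha-\nu,\alpha+\nu)$ and $(\beta-\nu,\beta+\nu)$ lie in $J'$ and contain no subset sum.

*Step 3: The remainder.* We apply Proposition 5.4 to $\mathcal S=\{S:w(S)\in J\}$. Condition 1) follows from Lemma 5.1.

For condition 2), divide $b(s;a)$ by the largest possible power of $s-c$, for each $c\in\mathcal E$. The quotient $b_0$ is analytic, and $b_0(s;\cdot)$ is not identically zero for any $s\in[0,1]$. By compactness, $\max_a|b_0(s;a)|\ge1/C$ uniformly in $s$. Since $b_0$ is Lipschitz and $\ell\le n^{-4}$, there is a set of parameters $a$, of measure at least $1/C$, on which $|b_0|\ge1/C$ throughout $J$. On this set $|b|\ge\ell^C/C\ge1/\Lambda$.

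For conditions 3) and 4), there are two cases.

- If $\ell\ge4^{-n^2}$, take $c^*=0$, $\eta=w$, and the polynomial (7). Its error is at most $\Lambda^{-n}$, because $\log\Lambda=O(n^2)$.
- If $\ell<4^{-n^2}$, take $c^*$ and $\eta$ from Lemma 6.1 b), so that $\sum_i|\eta_i|\le\sqrt\ell$. Let $p_c$ be the Taylor polynomial of degree $D$ at $c$. Within distance $3\sqrt\ell$ of $c$, its $C^2$ error is at most $(C\sqrt\ell)^{D-2}\le\Lambda^{-n}$.

In both cases, $p=p_{c^*}$ also has $C^2$ error at most $\Lambda^{-n}$ on $J'$. The proposition shows that $h=\chi\cdot(g-p)$ is $(n^C,\Lambda^{-n/2})$-tame.

*Step 4: The surplus.* Let $\varphi$ equal one on $J$ and zero outside $[\alpha-\nu,\beta+\nu]$, with $\|\varphi\|_{C^2}\le C/\nu^2$. Put $\tilde g=g-\varphi\,(g-p)$. By (8), $\tilde g$ is convex. It equals $p$ on $J$. Since $\varphi$ takes only the values zero and one at subset sums, $L_g=L_{\tilde g}+L_h$.

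For a row with $s=w(S)\in J_0$, let $G(t)=p[s,\hat t]$, where $\hat t$ is the point of $J$ nearest to $t$. The function $\tilde g(t)-p(s)-G(t)(t-s)$ vanishes on $J$. Compute its slack by integrating its derivative, and apply (2) to $G(t)(t-s)$. With $\kappa=\partial_tp[s,t]$, this gives

$$\begin{aligned}L_{\tilde g}(S,\pi)={}&\sum_{\text{inversions }(j,i)}\Big(w_j\int_{\Gamma_i\cap J}\kappa\,dt+w_i\int_{\Gamma_j\cap J}\kappa\,dt\Big)\\&+\sum_{j\notin S}\int_{\Gamma_j\cap[0,\alpha]}\big(p[s,\alpha]-\tilde g'(t)\big)dt+\sum_{i\in S}\int_{\Gamma_i\cap[\beta,1]}\big(\tilde g'(t)-p[s,\beta]\big)dt .\end{aligned}\tag{9}$$

On $J\times J$, the kernel $\kappa$ has rank at most $D$ and is within $\gamma/(20D)$ of $\gamma/2$. By Lemma 2.3 b), $\kappa-\gamma/4$ has linear size $O(D)$. For $t\le\alpha$, write

$$p[s,\alpha]-\tilde g'(t)=\big(p[s,\alpha]-p'(\alpha)\big)+\big(\tilde g'(\alpha)-\tilde g'(t)\big).$$

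The first summand depends only on the row and is at least $\gamma\ell/4$. The second is nonnegative and independent of the row. The terms at $\beta$ are symmetric.

Let $w_i^-,w_i^0,w_i^+$ be the lengths of the parts of $\Gamma_i$ to the left of $J$, inside $J$, and to the right of $J$. By (9), the matrix $L_{\tilde g}-(\gamma/4)Y$ has linear size $O(n^2D)$, where

$$Y=\ell\sum_{j\notin S}w_j^-+\ell\sum_{i\in S}w_i^++\sum_{\text{inversions }(j,i)}w_iw_j^0 .$$

Split each term of the first two sums into $n$ equal shares, one for each class. Then multiply each share by the identity $1=\sigma_m+(1-\sigma_m)$ for its class $m$. In this way, the product $(1-\sigma_j)\sigma_i$ for $j$ preceding $i$ receives the coefficient

$$\frac\ell n(w_j^-+w_i^+)+w_iw_j^0\ \ge\ \frac\ell n\,w_jw_i .$$

Indeed, if $w_j^+=0$ then $w_j^-+w_j^0=w_j$, and otherwise $w_i^+=w_i$. Hence $Y-(\ell/n)I$ is quadratic.

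Finally, put $\mu=\gamma\ell/(4n)$, which exceeds $5n\Lambda^{-n/2}$. On the rows of the window,

$$L_g=(L_{\tilde g}-\mu I)+(\mu I+L_h).$$

We have just bounded the size of the first term, and Lemma 4.4 bounds that of the second. Both are at most $n^C$, whatever the value of $\ell$. Summing over the windows completes the proof of Theorem 2.2. ■

## VII. Multiclass Queues Revisited

We first record a necessary condition for an addition law when $d=1$.

*Lemma 7.1:* If $g$ has an algebraic addition law, then for every $R$ its germ at zero is algebraic over the field $\mathcal M_R$ of meromorphic functions on $|t|<R$. If the law is rational, $g$ extends meromorphically to $\mathbb C$.

*Proof:* For small $R$ we have $g\in\mathcal M_R$. In (1), put $x_j=t/k+\epsilon_j$, with $\sum_j\epsilon_j=0$. The $\epsilon_j$ and $u$ can be chosen arbitrarily small with $b$ not identically zero in $t$. Every argument in $y$ is then a small constant plus a multiple of $t$, with coefficient at most $1-1/k$. So algebraicity over $\mathcal M_R$ implies algebraicity over $\mathcal M_{R(1+1/k)}$. For a rational law, the same step preserves membership in the field. Iterate. ■

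Consider a queue with identical exponential servers and preemptive, nonidling policies. Each arrival independently joins class $i$ with probability $w_i$, and is discarded with probability $1-w([n])$. Service rates do not depend on the class. In part c) below, waiting customers also abandon, at a common rate smaller than the service rate.

Let $g(t)$ be the long-run mean population when a fraction $t$ of the arrivals is retained. Given the number of customers with classes in $S$, their departure rate is at most what it would be if they were alone. Equality holds when $S$ has priority, and always for $S=[n]$. The resulting coupling gives strong conservation laws. By [7], [17], the achievable region for mean class populations is $X(w)$, and $g(w(S))$ is supermodular. This holds for every $w$, so $g$ is convex.

*Theorem 7.2:* In the following statements, upper bounds hold for every $w$ and lower bounds for almost every $w$.

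a) A stable M/M/m queue has linear representations of polynomial size.

b) Consider a stable GI/M/1 queue with positive interarrival times having Laplace transform $\Phi$. If $\Phi$ is rational and arrivals are not Poisson, there are second-order cone representations of polynomial size, but linear ones have exponential size. If $\Phi$ is entire, as for bounded interarrival times, semidefinite representations have exponential size.

c) Consider an M/M/m queue with service rate $\mu$ and abandonment rate $\theta\in(0,\mu)$. If $m\mu/\theta$ is an integer, there are linear representations of polynomial size. Otherwise, semidefinite representations have exponential size.

*Proof:* a) The function $g$ is rational, by Erlang's formula. Apply Corollary 3.3 and Theorem 2.2.

b) Normalize the service rate to one, and let $\rho<1$ be the arrival rate. The thinned stream has transform $\Phi_t=t\Phi/(1-(1-t)\Phi)$. The standard GI/M/1 formula gives $g(t)=\rho t/z(t)$, where $z(t)\in(0,1]$ solves $1-z=\Phi_t(z)$. This root is simple by convexity, so $g$ is analytic near $[0,1]$. Solving for $t$ gives

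$$t=\psi(z(t)),\qquad \psi(z)=(1-1/z)\big(1-1/\Phi(z)\big),\qquad z(0)=1 .$$

Suppose that $\Phi$ is rational. Then $g$ is algebraic, so it has an algebraic law. If it had a rational law, Lemma 7.1 would make $z(t)$ meromorphic on $\mathbb C$. The identity $\psi(z(t))=t$ would make it injective, and hence a Möbius map. Then $\psi(z)=(1-z)/(a+a'z)$ and $1/\Phi(z)=1+z/(a+a'z)$ for some $a,a'$. Positive interarrival times give $\Phi(+\infty)=0$, which forces $a'=0$. The arrivals would be Poisson.

Suppose next that $\Phi$ is entire and that $g$ has an algebraic law. The function $\psi$ is analytic and bounded on $(-\infty,1]$, and it tends to one at $-\infty$. Apply Lemma 7.1 on a disc of radius larger than this bound. We obtain holomorphic functions $a_j$, not all zero, with $\sum_ja_j(\psi(z))z^j=0$ near $z=1$. The identity continues along the whole ray.

Put $y=1/z$. As $y\uparrow0$,

$$\psi=1-y+\delta(y),\qquad \delta(y)=-(1-y)/\Phi(1/y).$$

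The function $\delta$ is nonzero and decays faster than every power of $y$. The identity gives a nonzero function $\Xi$, analytic near $(0,0)$, with $\Xi(y,\delta(y))=0$. Remove from $\Xi$ the largest power of its second variable. Then $\Xi(y,0)$ is a nonzero analytic function that decays faster than every power of $y$, which is impossible.

c) Put $a=m\mu/\theta$, and let $\lambda$ be the retained arrival rate, a constant multiple of $t$. The normalizing constant of the birth–death chain is

$$Z=\sum_{j<m}\frac{(\lambda/\mu)^j}{j!}+\frac{(\lambda/\mu)^m}{m!}M(\lambda/\theta),\qquad M(x)=\sum_{j\ge0}\frac{x^j}{(a+1)\cdots(a+j)} .$$

Flow balance gives

$$\lambda=\theta g+(\mu-\theta)\big(m-q(\lambda)/Z\big),\qquad q(\lambda)=\sum_{j<m}(m-j)\frac{(\lambda/\mu)^j}{j!}.$$

Thus $g$ is analytic near $[0,1]$, and $g$ and $M(\lambda/\theta)$ generate the same field over $\mathbb C(\lambda)$. If $a$ is an integer, then

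$$M(x)=a!\,x^{-a}\Big(e^x-\sum_{j<a}x^j/j!\Big),$$

and Corollary 3.3 applies.

Now let $a$ be nonintegral, and suppose that $g$ has an algebraic law. Fix all variables in (1) except $x_1$ at generic values. Then $M(x)$ is algebraic over a field generated by $x$ and finitely many translates $M(x+h_j)$, with $h_j\ne0$.

The function $M$ is entire and not rational, and it solves $xM'=(x-a)M+a$. The homogeneous equation has solution $Y=x^{-a}e^x$. Let $\mathcal L$ be generated over $\mathbb C(x)$ by germs of the $M(x+h_j)$ and $Y(x+h_j)$, and put $\mathcal L'=\mathcal L(M,Y)$. Both fields are Picard–Vessiot extensions of $\mathbb C(x)$. We use two facts from [20]: the differential Galois group of $\mathcal L'$ has fixed field $\mathbb C(x)$, and the subgroup $\mathcal N$ fixing $\mathcal L$ is normal.

The group acts by affine maps on the line of solutions $M+\mathbb CY$. Continuation around $x=0$ gives an element of $\mathcal N$ that fixes $M$ and has multiplier $e^{-2\pi ia}\ne1$. Some element of the whole group moves $M$. Conjugating by it gives a second element of $\mathcal N$ with the same multiplier and a different fixed point. The quotient of these two elements is a nontrivial translation. So $M$ has an infinite orbit under $\mathcal N$ and is transcendental over $\mathcal L$, a contradiction. ■

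## VIII. Concluding Remarks

For the analytic conservation laws of Assumption A, the existence of a parsimonious representation is decided by a functional equation. The proof also shows that nothing is gained by going beyond second-order cones. The argument for Theorem 2.2 d) applies to any first-order description over the reals with fewer than $2^n-1$ real constants.

The results concern exact representations with real coefficients. We have not bounded the time needed to construct them, and the exponents in our upper bounds are large. The lower bounds do not prevent accurate approximation. Under A-b), the polynomial (7) and Lemma 4.2 give small linear programs whose constraint values approximate those of $X(v)$ with exponentially small error.

Three questions remain. We do not know whether the exceptional instances can be removed when $d\ge2$. We have no explicit list of the functions with an addition law, of the kind Weierstrass gave for classical addition theorems. Finally, a corresponding classification for extended polymatroids, whose constraint coefficients also depend on the set, is open.

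## References

[1] S. Alaei, H. Fu, N. Haghpanah, J. Hartline, and A. Malekian, "Bayesian optimal auctions via multi- to single-agent reduction," in *Proc. ACM Conf. Electronic Commerce*, 2012.

[2] W. Baur and K. Halupczok, "On lower bounds for the complexity of polynomials and their multiples," *Comput. Complexity*, vol. 8, pp. 309–315, 1999.

[3] D. Bertsimas and J. Niño-Mora, "Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems," *Math. Oper. Res.*, vol. 21, pp. 257–306, 1996.

[4] D. Bertsimas, I. Ch. Paschalidis, and J. N. Tsitsiklis, "Branching bandits and Klimov's problem: Achievable region and side constraints," *IEEE Trans. Automat. Contr.*, vol. 40, 1995.

[5] A. E. Black, C. Hertrich, S. Kober, and G. Loho, "Two linear programs are better than one," arXiv:2610.15909, 2026.

[6] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*. New York: Gordon and Breach, 1970.

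[7] A. Federgruen and H. Groenevelt, "Characterization and optimization of achievable performance in general queueing systems," *Oper. Res.*, vol. 36, pp. 733–741, 1988.

[8] S. Fiorini, T. Rothvoß, and H. R. Tiwary, "Extended formulations for polygons," *Discrete Comput. Geom.*, vol. 48, 2012.

[9] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica*, vol. 7, 1987.

[10] M. X. Goemans, "Smallest compact formulation for the permutahedron," *Math. Program.*, vol. 153, 2015.

[11] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

[12] P. Hrubeš, "On ε-sensitive monotone computations," *Comput. Complexity*, vol. 29, 2020.

[13] S. Kumar and P. R. Kumar, "Performance bounds for queueing networks and scheduling policies," *IEEE Trans. Automat. Contr.*, vol. 39, pp. 1600–1611, 1994. (One source of the auxiliary-variable method used in [4].)

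[14] N. Pelleriti and S. Pokutta, "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence," arXiv:2612.35578, 2026.

[15] T. Radzik, "Newton's method for fractional combinatorial optimization," in *Proc. IEEE Symp. Foundations of Computer Science*, 1992.

[16] T. Rothvoß, "Some 0/1 polytopes need exponential size extended formulations," *Math. Program.*, vol. 142, 2013.

[17] J. G. Shanthikumar and D. D. Yao, "Multiclass queueing systems: Polymatroidal structure and optimal scheduling control," *Oper. Res.*, vol. 40, pp. S293–S299, 1992.

[18] V. Shoup and R. Smolensky, "Lower bounds for polynomial evaluation and interpolation problems," *Comput. Complexity*, vol. 6, 1996/97.

[19] J. Siciak, "On some extremal functions and their applications in the theory of analytic functions of several complex variables," *Trans. Amer. Math. Soc.*, vol. 105, 1962.

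[20] M. van der Put and M. F. Singer, *Galois Theory of Linear Differential Equations*. Berlin: Springer, 2003.

[21] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, 1991.
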